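\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\newcommand{\ee}{\varepsilon}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The Most Private Monotone Query under Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In statistical privacy an adversary knows the distribution of the database entries, but not their values. An exact answer then gives some protection already, and how much depends on the query. Known bounds for subsampling treat the query as given. We ask which monotone symmetric query is the most private one, among those whose answers are not too coarse.

For small $\ee$ we determine the optimal privacy curve, including the constant, for sampling without replacement, for Poisson sampling with published sample size, and for sampling with replacement. In all three cases it is attained by counting a property of probability $1/2$.

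For fixed $\ee$ we determine the optimal exponential decay of $\delta$ for sampling without replacement at every positive rate. Without sampling the exponent equals $\frac{\ee}{e^\ee-1}-1-\ln\frac{\ee}{e^\ee-1}$, and no counting query attains it. A generalized $h$-index is optimal for all $\ee$ simultaneously.
\keywords{privacy \and sampling \and monotone query \and isoperimetry}
\end{abstract}

\section{Introduction}

Differential privacy protects an entry against an adversary who knows all other entries. If the adversary knows only their distribution, the other entries act as noise. This has been studied under the names \emph{noiseless privacy} \cite{BBGLT11}, \emph{distributional differential privacy} \cite{BGKS13} and \emph{privacy with partial knowledge} \cite{DMKB19}. We use the model \emph{statistical privacy} of Breutigam and Reischuk, who have computed the privacy curves of property queries \cite{BR25a} and bounds for composition \cite{BR26}. In \cite{BR25b} they extend the coupling method of Balle et al.~\cite{BBG18} to bound the effect of three sampling techniques. Their queries are symmetric, and for sampling with replacement also monotone.

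These amplification bounds are expressed by the privacy curve of the query on the sample. They leave open how small this curve can be. Means, trimmed means, quantiles, counts above a threshold and all monotone combinations of them are monotone and symmetric. Could one of them hide an entry much better than a count does? Liu et al.~\cite{LLXZ20} have compared voting rules in this respect. For $\ee=0$ they obtain $\delta=\Theta(1/\sqrt n)$ for a class of generalized scoring rules, with uniform votes over a fixed finite set. We are not aware of a lower bound for all monotone symmetric queries, nor of a query that has been shown to be optimal.

This paper provides both. For samples of size $m$ from $n$ entries, and queries whose answers are not too coarse (Definition~\ref{def:fine}), we prove:
\begin{itemize}
\item a Gaussian lower bound with parameter $2/\sqrt{n+2+\ln n}$ for the case without sampling, valid for every $n$ and all independent entries;
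\item the optimal privacy curve for small $\ee$ under each of the three sampling techniques. It is attained by the property query with $p=1/2$, the running example of \cite{BR25b};
\item the optimal exponent $\kappa$ in $\delta=e^{-\kappa m+o(m)}$ for fixed $\ee$ and sampling without replacement, together with one sequence of queries that is optimal in both ranges of $\ee$.
\end{itemize}

The starting point is that, for a monotone symmetric query, moving the critical entry from the least to the largest value outweighs any change of one other entry. Without sampling this leads to a vertex isoperimetric problem, for which Harper \cite{H99} has given a bound by binomial tails on Hamming graphs. With sampling one no longer compares just a set and its neighborhood. For small $\ee$ we therefore prove an inequality for functions, by an induction in the spirit of Bobkov \cite{B97}. For fixed $\ee$ we use a stopping argument. It follows the logarithm of a conditional probability entry by entry, as Etesami et al.~\cite{EMM20} do for concentration of measure.

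Section~2 contains the definitions and Section~3 the isoperimetric bounds. Small $\ee$ is treated in Section~4 and fixed $\ee$ in Section~5. Section~6 states a consequence for trade-off functions, and Section~7 lists open problems. Two analytic lemmas are proved in the appendix.

\section{Preliminaries}

\begin{definition}[Databases and Queries]\rm
Entries take values in a Borel set $W\subseteq[0,1]$ that contains $0$ and $1$. A database consists of $n$ independent entries $I_1,\dots,I_n$. A \emph{query} on samples of size $m$ is a measurable symmetric function $F:W^m\to\mathbb R$. It is \emph{monotone} if it is nondecreasing in each argument.
\end{definition}

\begin{definition}[Privacy Curve \cite{BR25a,BR25b}]\rm
Fix a distribution of the entries and a sampling technique. Let $P$ be the distribution of the answer of $F$ on the sample, and $P_{j,v}$ this distribution when $I_j$ is fixed to $v\in W$. The \emph{privacy curve} is
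\[
 \Phi_F(\ee):=\sup_{j,v,w,S}\ P_{j,v}(S)-e^\ee P_{j,w}(S).
\]
This is the least $\delta$ for which $(\ee,\delta)$-statistical privacy is achieved.
\end{definition}

Our lower bounds hold for every critical entry $j$, so we drop this index. For a monotone query and a threshold $t$ we always write
\[
 L:=P_0((t,\infty)),\qquad M:=P((t,\infty)),\qquad U:=P_1((t,\infty)).
\]
Then $L\le M\le U$ and
\begin{equation}\label{eq:test}
 \Phi_F(\ee)\ \ge\ U-e^\ee L\ \ge\ U-L-(e^\ee-1)M .
\end{equation}
Suppose that the entries have a common distribution $\mu$ and $m$ of them are drawn without replacement. Let $X_1,\dots,X_m$ be independent with distribution $\mu$. Then $P$ is the distribution of $F(X_1,\dots,X_m)$, and
\begin{equation}\label{eq:mix}
 P_v=\Big(1-\frac mn\Big)P+\frac mn\,P'_v ,
\end{equation}
where $P'_v$ is the distribution of $F(v,X_2,\dots,X_m)$.

A constant query is perfectly private, and one can often reach $\delta=0$ by merging rare answers. The search for the most private query thus needs a condition on the resolution of the answers. In asymptotic statements $m\to\infty$, and $n$, the distributions and the query may depend on $m$.

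\begin{definition}[Spread and Fine Queries]\label{def:fine}\rm
A sequence of queries is \emph{spread} if $\sup_y P(\{y\})\to0$. It is \emph{fine} if, in addition, for every $c>0$ there are thresholds with $M=e^{-cm+o(m)}$.
\end{definition}

Every sequence whose answer distributions have no atoms is fine. No accuracy is required. Monotonicity, on the other hand, is essential: the sum modulo $1$ of $m\ge2$ independent uniform entries is fine and perfectly private.

The \emph{balanced count} $K$ is the number of sample elements that are at least $1/2$, for entries that have this property with probability $1/2$. For this query each $P_v$ equals $P_0$ or $P_1$, and these two are exchanged by $k\mapsto m-k$. Hence its privacy curve is determined by the pair $(v,w)=(1,0)$.

\section{Isoperimetry for Monotone Queries}

Let $G$ and $\varphi$ be the standard normal distribution function and density. Note that $|\varphi'|\le1/4$. For $\alpha\in(0,1)$ and $c>0$ put
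\[
 J(\alpha):=\varphi(G^{-1}(\alpha)),\qquad R_c(\alpha):=G(G^{-1}(\alpha)+c),
\]
and extend both functions continuously to $[0,1]$.

\begin{lemma}\label{lem:swap}
Let $g:W^n\to\mathbb R$ be symmetric and monotone. If $x,x'\in W^{n-1}$ differ in at most one position, then $g(0,x)\le g(1,x')$.
\end{lemma}
\begin{proof}
The case $n=1$ is trivial. Otherwise we may assume $x=(y,z)$ and $x'=(y',z)$ with $y,y'\in W$. Then
$g(0,y,z)\le g(0,1,z)=g(1,0,z)\le g(1,y',z)$. \qed
\end{proof}

The next lemma is a one-dimensional case of the isoperimetric inequality of Bakry and Ledoux \cite{BL96}. Appendix~A gives a direct proof.

\begin{lemma}\label{lem:step}
If a random variable $\xi$ takes values in an interval of length $c<2$, then
\[
 G^{-1}\big(\E\,G(\xi+c)\big)-G^{-1}\big(\E\,G(\xi)\big)\ \ge\ c\sqrt{1-c^2/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:tensor}
Let $s\ge2$, and let $\ell,u:W^k\to[0,1]$ be measurable functions with
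\begin{enumerate}
\item[(i)] $u(x)\ge R_{2/\sqrt s}(\ell(x))$ for all $x$,
\item[(ii)] $\ell(x)\le u(x')$ whenever $x,x'$ differ in at most one position.
\end{enumerate}
Then $\E u\ge R_{2/\sqrt{s'}}(\E\ell)$ for every product distribution on $W^k$, where $s'=s+k+1+\ln(k+1)$.
\end{lemma}
\begin{proof}
We integrate out the last coordinate $Y$. The functions $\bar\ell(x)=\E\,\ell(x,Y)$ and $\bar u(x)=\E\,u(x,Y)$ on $W^{k-1}$ inherit (ii). We claim that they satisfy (i) with $s$ replaced by
\[
 \frac{s^2}{s-1}=s+1+\frac1{s-1}.
\]
Fix $x$, and put $c=2/\sqrt s$ and $\alpha=\sup_y\ell(x,y)$. By (i) and (ii),
\[
 u(x,y)\ \ge\ \max\{R_c(\ell(x,y)),\,\alpha\}\qquad\text{for all }y .
\]
If $\alpha=0$ then $\bar\ell(x)=0$, and if $\alpha=1$ then $\bar u(x)=1$. In both cases the claim holds. Otherwise let $z=G^{-1}(\alpha)$ and
\[
 \xi:=\max\{G^{-1}(\ell(x,Y)),\,z-c\}\ \in\ [z-c,z].
\]
Then $\ell(x,Y)\le G(\xi)$ and $u(x,Y)\ge G(\xi+c)$. Since $c\sqrt{1-c^2/4}=2\sqrt{s-1}/s$, Lemma~\ref{lem:step} gives the claim.

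After $i$ such steps the parameter is at least $i+2$. After $k$ steps it is therefore at most $s+k+\sum_{i=1}^k1/i\le s'$. \qed
\end{proof}

\begin{theorem}\label{thm:gauss}
Let a monotone query be evaluated on all of $n$ independent entries with arbitrary distributions. Then for every threshold
\[
 U\ \ge\ R_{\gamma_n}(L),\qquad\text{where }\ \gamma_n:=\frac2{\sqrt{n+2+\ln n}} .
\]
\end{theorem}
\begin{proof}
Let $g$ be the indicator of $\{F>t\}$, $\ell=g(0,\cdot)$ and $u=g(1,\cdot)$. These functions take only the values $0$ and $1$, and $\ell\le u$. Thus (i) holds with $s=2$. Lemma~\ref{lem:swap} gives (ii). Now apply Lemma~\ref{lem:tensor} with $k=n-1$. \qed
\end{proof}

We will use such bounds in an additive form.

\begin{lemma}\label{lem:add}
If $0\le L\le M\le U\le1$ and $U\ge R_c(L)$, then $U-L\ge c\,(J(M)-c/8)$.
\end{lemma}
\begin{proof}
We may assume $0<M<1$. The interval $[G^{-1}(L),G^{-1}(U)]$ has a subinterval of length $c$ that contains $y=G^{-1}(M)$. Integrate $\varphi(z)\ge\varphi(y)-|z-y|/4$ over this subinterval. \qed
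\end{proof}

\section{Optimal Privacy by Subsampling for Small $\ee$}

For $\rho\ge0$ and a standard normal variable $Z$ let
\[
 \psi(\rho):=\E(Z-\rho)_+=\varphi(\rho)-\rho\,(1-G(\rho))=\max_z\ \big[\varphi(z)-\rho\,(1-G(z))\big].
\]

\begin{definition}[Optimal Scale]\rm
A sampling technique has \emph{optimal scale} $\beta$, where $\beta\to0$, if the following holds whenever $\ee/\beta\to\rho\in[0,\infty)$.
\begin{enumerate}
\item[(a)] Every spread sequence of monotone queries has $\Phi_F(\ee)\ge(\psi(\rho)-o(1))\,\beta$.
\item[(b)] The balanced count is spread and has $\Phi_K(\ee)=(\psi(\rho)+o(1))\,\beta$.
\end{enumerate}
\end{definition}

For (a) it suffices to show, uniformly over all thresholds, that
\begin{equation}\label{eq:goal}
 U-L\ \ge\ \beta\,(J(M)-o(1)).
\end{equation}
Indeed, a spread sequence has thresholds with $M\to1-G(\rho)$. For these $J(M)\to\varphi(\rho)$, and \eqref{eq:test} gives (a).

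\subsection{Sampling without Replacement}

\begin{theorem}\label{thm:wor}
For i.i.d.\ entries, sampling $m$ of $n$ entries without replacement has optimal scale $\beta=2\sqrt m/n$. More precisely, every monotone query and every threshold satisfy
\[
 \Phi_F(\ee)\ \ge\ \frac mn\,\gamma_m\Big(J(M)-\frac{\gamma_m}8\Big)-(e^\ee-1)M .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:mix}, $U-L=\frac mn\,(P'_1-P'_0)((t,\infty))$. Theorem~\ref{thm:gauss} for $m$ entries and Lemma~\ref{lem:add} give $U-L\ge\frac mn\gamma_m(J(M)-\gamma_m/8)$. This proves the stated inequality and \eqref{eq:goal}.

For the balanced count $P$ is binomial, so the count is spread. Moreover, $P'_1(k)=\frac{2k}mP(k)$ and $P'_0(k)=(2-\frac{2k}m)P(k)$, compare \cite{BR25a}. With $Z_m=(2K-m)/\sqrt m$, the densities of $P_1$ and $P_0$ with respect to $P$ are $1\pm\beta Z_m/2$. Hence
\begin{equation}\label{eq:count}
 \frac{\Phi_K(\ee)}\beta=\E\Big(\frac{1+e^\ee}2\,Z_m-\frac{e^\ee-1}\beta\Big)_+ .
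\end{equation}
By the central limit theorem and $\E Z_m^2=1$ this tends to $\psi(\rho)$. \qed
\end{proof}

In particular, the best possible $\delta$ for $\ee=0$ is $(1+o(1))\sqrt{2m/\pi}\,/\,n$. The case $m=n$ shows that the constant $2$ in Theorem~\ref{thm:gauss} cannot be improved.

\subsection{Poisson Sampling}

Now each entry is drawn independently with probability $\lambda$, and a query is a family $(F_m)$ with one member for each sample size. The size is itself a source of randomness: the family $F_m\equiv m$ has spread answers and perfect privacy. We therefore publish the size together with the answer. A family is called spread if its members with $m\ge\lambda n/2$ are spread, uniformly in $m$.

\begin{theorem}
For i.i.d.\ entries and $\lambda n\to\infty$, Poisson sampling with published sample size has optimal scale $\beta=2\sqrt{\lambda/n}$.
\end{theorem}
\begin{proof}
The size $N$ is independent of the entries, and given $N=m$ the sample is drawn without replacement. Hence $\sup_S\,(P_1(S)-e^\ee P_0(S))=\E\,\delta_N$, where $\delta_m$ is the same supremum for sample size $m$. Whenever $m/(\lambda n)\to1$, the proof of Theorem~\ref{thm:wor} gives $\delta_m/\beta\ge\psi(\rho)-o(1)$. Since $N/(\lambda n)\to1$ in probability, (a) follows.

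For the balanced count, $\delta_N/\beta\to\psi(\rho)$ in probability for the same reason. Equation \eqref{eq:count} at $\ee=0$ gives $\delta_m\le2\sqrt m/n$, and so $\E(\delta_N/\beta)^2\le1$. Thus the expectations converge as well. \qed
\end{proof}

\subsection{Sampling with Replacement}

Here an entry may occur several times, and a query can react to repeated values. We apply the isoperimetric bound twice, first to the draws and then to the database. The entries need not be identically distributed, and their distribution need not be $F$-samplable in the sense of \cite{BR25b}.

\begin{theorem}
For independent entries, drawing $m\le n$ times with replacement has optimal scale
\[
 \beta=\frac2{\sqrt{n+n^2/m}}=\frac{2\sqrt m}{n\sqrt{1+m/n}} .
\]
\end{theorem}
\begin{proof}
(a) Fix a threshold $t$. Let $g(v,x)$ be the probability of an answer above $t$ when the critical entry is $v$ and the other entries are $x\in W^{n-1}$. This function is symmetric and monotone. Put $\ell=g(0,\cdot)$, $u=g(1,\cdot)$ and $c=\frac mn\gamma_m\le\gamma_m$. We first show
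\begin{equation}\label{eq:fixed}
 u(x)\ \ge\ R_c(\ell(x))-c\gamma_m\qquad\text{for all }x .
\end{equation}
For $s\in[0,1]$ let $\nu_s$ put mass $1/n$ on each $x_i$, mass $s/n$ on $1$ and mass $(1-s)/n$ on $0$. Let $\pi(s)=\nu_s^m(F>t)$, so that $\pi(0)=\ell(x)$ and $\pi(1)=u(x)$. By symmetry,
\[
 \pi'(s)=\frac mn\Big(\nu_s^{m-1}\big(F(1,\cdot)>t\big)-\nu_s^{m-1}\big(F(0,\cdot)>t\big)\Big)\ \ge\ 0 .
\]
Theorem~\ref{thm:gauss} and Lemma~\ref{lem:add}, applied to $m$ entries with distribution $\nu_s$, give
\[
 \pi'(s)\ \ge\ c\,\big(J(\pi(s))-\gamma_m/8\big).
\]
To prove \eqref{eq:fixed} we may assume $u(x)<R_c(\ell(x))$, which implies $0<\ell(x)<1$. Let $y=G^{-1}(\ell(x))$, and let $\varphi^*$ be the maximum of $\varphi$ on $[y,y+c]$. All values $G^{-1}(\pi(s))$ lie in this interval, so $J(\pi(s))\ge\varphi^*-c/4$. Therefore
\[
 u(x)-\ell(x)\ \ge\ c\varphi^*-c^2/4-c\gamma_m/8\ \ge\ G(y+c)-G(y)-c\gamma_m ,
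\]
which is \eqref{eq:fixed}.

Now let $\tilde u=\max\{u,R_c(\ell)\}\le u+c\gamma_m$. The pair $\ell,\tilde u$ satisfies (i) of Lemma~\ref{lem:tensor} with parameter $4/c^2\ge3$, and (ii) by Lemma~\ref{lem:swap}. Thus $\E\tilde u\ge R_{c'}(L)$ for
\[
 c'=\frac2{\sqrt{4/c^2+n+\ln n}}=(1+o(1))\,\beta .
\]
Since $L\le M\le\E\tilde u\le U+c\gamma_m$, Lemma~\ref{lem:add} gives
\[
 U-L\ \ge\ c'\,(J(M)-c'/8)-c\gamma_m .
\]
Because $c\le\sqrt2\,\beta$ and $\gamma_m\to0$, this is \eqref{eq:goal}.

(b) Let $B$ be the number of entries that are at least $1/2$. By Bayes' rule,
\[
 P_1(k)/P(k)=2\,\E[B/n\mid K=k]=2-P_0(k)/P(k).
\]
This is nondecreasing in $k$, since binomial distributions have monotone likelihood ratios. Hence $\Phi_K(\ee)$ is attained by a set $\{K\ge k\}$. Differentiating a binomial tail with respect to its parameter gives for such a set
\[
 U-L=\frac mn\int_0^1\E\;b\Big(\frac{B'+s}n\Big)\,ds,\qquad b(p):=\binom{m-1}{k-1}p^{k-1}(1-p)^{m-k},
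\]
where $B'\sim\mathrm{Bin}(n-1,1/2)$. Put $z=(2k-m)/\sqrt m$ and $z'=z/\sqrt{1+m/n}$. Except with probability $e^{-\Omega(\sqrt n)}$, the argument $p$ of $b$ satisfies $|p-1/2|\le n^{-1/4}$. For such $p$ the local limit theorem of de Moivre and Laplace gives, uniformly in $k$,
\[
 \tfrac12\sqrt m\;b(p)=\varphi\big(z-\sqrt m\,(2p-1)\big)+o(1).
\]
The variable $\sqrt n\,(2p-1)$ is asymptotically standard normal, and $\varphi$ is bounded and Lipschitz. Together with $\E\,\varphi(z-\sqrt{m/n}\,Z)=\varphi(z')/\sqrt{1+m/n}$ this yields
\[
 U-L=\beta\,(\varphi(z')+o(1))\qquad\text{uniformly in }k .
\]
In the same way the central limit theorem shows that $L$ and $M$ equal $1-G(z')+o(1)$ uniformly in $k$. So $K$ is spread, and
\[
 U-e^\ee L=\beta\,\big(\varphi(z')-\rho\,(1-G(z'))+o(1)\big)\ \le\ (\psi(\rho)+o(1))\,\beta .
\]
The reverse inequality for $\Phi_K(\ee)$ follows from (a). \qed
\end{proof}

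For the same $m$, replacement improves the optimal scale by the factor $\sqrt{1+m/n}$. Asymptotically it increases the standard deviation of $K/m$ by the same factor.

\section{Optimal Privacy by Subsampling for Fixed $\ee$}

In this section the entries are i.i.d.\ and are drawn without replacement. For fixed $\ee$ the value of $\delta$ can be exponentially small, and it is determined by rare answers.

\begin{definition}[Privacy Exponent]\rm
For $0\le a\le1\le b$ with $a<b$ let $p=\frac{1-a}{b-a}$ and
\[
 d(a,b):=p\,b\ln b+(1-p)\,a\ln a ,
\]
where $0\ln0=0$, and let $d(1,1):=0$. For a rate $\lambda\in(0,1]$ the pair $(a,b)$ is \emph{$\ee$-admissible} if
\[
 1-\lambda+\lambda b\ \le\ e^\ee\,(1-\lambda+\lambda a).
\]
The \emph{privacy exponent} $\kappa_\lambda(\ee)$ is the maximum of $d$ over all $\ee$-admissible pairs.
\end{definition}

With $r=pb$, the value $d(a,b)$ is the relative entropy of a coin with bias $r$ with respect to a coin with bias $p$. The following lemma is proved in Appendix~B.

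\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(a)] If $\int f\,d\mu=1$ and $0\le a\le f\le b$, then $\int f\ln f\,d\mu\le d(a,b)$.
\item[(b)] $\kappa_\lambda(\ee)$ is continuous in $(\lambda,\ee)$. As a function of $\ee\ge0$ it increases strictly from $0$ to $\infty$. For $\ee>0$ every maximizer has $a<1<b$.
\item[(c)] For $\lambda=1$ and $\ee>0$ the maximizer is unique and has $p<1/2$, and
\[
 \kappa_1(\ee)=\frac\ee{e^\ee-1}-1-\ln\frac\ee{e^\ee-1}.
\]
\end{enumerate}
\end{lemma}

The expression in (c) is known from a different problem. It is the largest relative entropy of an $\ee$-bounded-range mechanism, computed by Dong et al.~\cite{DDR20}.

\subsection{A Lower Bound for All Monotone Queries}

\begin{theorem}\label{thm:lower}
Let $\lambda=m/n$, $\ee\ge0$ and $\eta>0$. Put $\theta=1-e^{-\eta}$ and $V=1+(\ee+\eta-\ln\lambda)^2$. If a monotone query has a threshold with
\[
 0<M\le\exp\Big(-m\,\kappa_\lambda(\ee+\eta)-\sqrt{2e^\ee Vm/\theta}\,\Big),
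\]
then $\Phi_F(\ee)\ge\theta M/2$.
\end{theorem}
\begin{proof}
Let $A$ be the event $F(X_1,\dots,X_m)>t$, and let $M_i=\Pr(A\mid X_1,\dots,X_i)$, obtained by integrating over the remaining variables. For $i\le m-1$ define $L_i$ and $U_i$ in the same way, with $X_m$ replaced by $0$ and by $1$, respectively. All three sequences are martingales, and $L_i\le M_i\le U_i$. Exchanging the positions $i+1$ and $m$ shows that also
\begin{equation}\label{eq:range}
 L_i\le M_{i+1}\le U_i .
\end{equation}
Put $\bar L_i=(1-\lambda)M_i+\lambda L_i$ and $\bar U_i=(1-\lambda)M_i+\lambda U_i$. By \eqref{eq:mix}, $\bar L_0=L$ and $\bar U_0=U$.

Let $\tau$ be the first $i\in\{0,\dots,m-1\}$ with $\bar U_i>e^{\ee+\eta}\bar L_i$, and $\tau=\infty$ if there is none. Let $\sigma=\min\{\tau,m-1\}$. If $\tau<\infty$, then
\[
 \bar U_\sigma-e^\ee\bar L_\sigma\ \ge\ \theta\,\bar U_\sigma\ \ge\ \theta M_\sigma .
\]
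In every case $\bar U_\sigma-e^\ee\bar L_\sigma\ge-(e^\ee-1)M_\sigma$. By optional stopping,
\begin{align}
 U-e^\ee L&\ \ge\ \theta\,\Pr(A,\ \tau<\infty)-(e^\ee-1)\Pr(A,\ \tau=\infty)\notag\\
 &\ \ge\ M\,\big(\theta-e^\ee\Pr(\tau=\infty\mid A)\big).\label{eq:stop}
\end{align}

It remains to bound the last probability. From now on we condition on $A$. Then almost surely all $M_i$ are positive and $M_m=1$. Given $X_1,\dots,X_i$, the variable $X_{i+1}$ has the density $f_i=M_{i+1}/M_i$ with respect to $\mu$.

If $i<\tau$, the pair $(L_i/M_i,\,U_i/M_i)$ is $(\ee+\eta)$-admissible. By \eqref{eq:range} and Lemma~\ref{lem:kappa}(a),
\[
 \int f_i\ln f_i\,d\mu\ \le\ \kappa_\lambda(\ee+\eta).
\]
Admissibility also gives $f_i\le e^{\ee+\eta}/\lambda$. Since $y\ln^2y\le1$ on $[0,1]$, it follows that $\int f_i\ln^2f_i\,d\mu\le V$. Thus
\[
 S:=\sum_{i=0}^{m-1}\mathbf 1_{\{i<\tau\}}\Big(\ln f_i(X_{i+1})-\int f_i\ln f_i\,d\mu\Big)
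\]
is a sum of martingale differences with $\E[S^2\mid A]\le mV$. If $\tau=\infty$, the logarithms add up to $\ln(M_m/M_0)=\ln(1/M)$. In this case
\[
 S\ \ge\ \ln(1/M)-m\,\kappa_\lambda(\ee+\eta)\ \ge\ \sqrt{2e^\ee Vm/\theta}.
\]
Chebyshev's inequality gives $\Pr(\tau=\infty\mid A)\le\theta/(2e^\ee)$. Inserting this into \eqref{eq:stop} proves the claim. \qed
\end{proof}

\begin{corollary}\label{cor:lower}
If $m/n\to\lambda\in(0,1]$, then every fine sequence of monotone queries satisfies $\Phi_F(\ee)\ge e^{-m\kappa_\lambda(\ee)-o(m)}$ for every fixed $\ee>0$.
\end{corollary}
\begin{proof}
For $c>\kappa_\lambda(\ee)$ choose $\eta>0$ with $\kappa_\lambda(\ee+\eta)<c$. By Lemma~\ref{lem:kappa}(b), Theorem~\ref{thm:lower} applies for large $m$ to thresholds with $M=e^{-cm+o(m)}$. Now let $c$ decrease to $\kappa_\lambda(\ee)$. \qed
\end{proof}

Theorem~\ref{thm:lower} also limits queries that are not fine. If a monotone query achieves $(\ee,0)$-statistical privacy, then every upper tail of its answer has probability $0$ or at least $e^{-m\kappa_\lambda(\ee)-o(m)}$.

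\subsection{An Optimal Query}

A pair $(a,b)$ corresponds to the event that a fraction $r=pb$ of the sample has a property of probability $p$. The best $p$ depends on $\ee$. An optimal query should therefore change the property it counts as the answer becomes more extreme. We use a query of the form ``the largest $i$ such that at least $k_i$ elements are at least $t_i$''. Hirsch's $h$-index \cite{H05} is the case $k_i=t_i=i$.

\begin{theorem}\label{thm:upper}
Let $n=n(m)$ satisfy $m/n\to\lambda\in(0,1]$, and let $\mu$ have no atoms. There is a fine sequence of monotone queries $H_m$ such that
\[
 \Phi_{H_m}(\ee)=e^{-m\kappa_\lambda(\ee)+o(m)}\qquad\text{for every fixed }\ee>0 .
\]
For $\beta=2\sqrt m/n$ and $\ee/\beta\to\rho$ the same queries have $\Phi_{H_m}(\ee)=(\psi(\rho)+o(1))\,\beta$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:lower} and Theorem~\ref{thm:wor}, only fineness and the upper bounds have to be shown. Applying the distribution function of $\mu$ to each argument, we may assume that $\mu$ is uniform on $W=[0,1]$.

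\smallskip\noindent\emph{Construction.}
Fix an integer $q\ge1$. For $1\le i\le q^2$ let $(a_i,b_i)$ be a maximizer for $\kappa_\lambda(i/q)$. Put
\[
 p_i=\frac{1-a_i}{b_i-a_i}\in(0,1),\qquad r_i=p_ib_i\in(p_i,1].
\]
Let $f_i$ be the density that equals $a_i$ on $[0,1-p_i)$ and $b_i$ on $[1-p_i,1]$. It is nondecreasing and not constant, so $\int_{1/2}^1f_i>1/2$. Choose $\omega\in(0,1/2)$ so small that, with $(a_0,b_0)=(1-2\omega,1+2\omega)$,
\[
 b_0/a_0<e^{1/q},\qquad d(a_0,b_0)<\kappa_\lambda(1/q),\qquad \frac12+\omega<\min_{i\ge1}\int_{1/2}^1f_i .
\]
Define $p_0=1/2$, $r_0=1/2+\omega$ and $f_0$ by the same formulas as above. The numbers $d_i=d(a_i,b_i)$ increase strictly with $i$. For $0\le i\le q^2$ consider the sets of samples
\begin{align*}
 B_i^+&:=\{\text{at least $r_im$ elements are $\ge1-p_i$}\},\\
 B_i^-&:=\{\text{at least $r_im$ elements are $<p_i$}\}.
\end{align*}
With $h=\lceil r_0m\rceil$, the sets $B_0^+=\{K\ge h\}$ and $B_0^-=\{K\le m-h\}$ are disjoint. Define
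\[
 H(x):=\begin{cases}
 h+\max\{i:x\in B_i^+\}&\text{if }x\in B_0^+,\\
 m-h-\max\{i:x\in B_i^-\}&\text{if }x\in B_0^-,\\
 K(x)&\text{otherwise.}
 \end{cases}
\]
The $B_i^+$ are closed upwards and the $B_i^-$ downwards, so $H$ is a monotone query. We say that the answers $h+i$ and $m-h-i$ have \emph{level} $i$. The answers strictly between $m-h$ and $h$ are \emph{central}.

\smallskip\noindent\emph{Analysis for fixed $q$.}
We claim that the following holds for all $v,w\in W$ once $m$ is at least some $m_q$.
\begin{enumerate}
\item[(i)] $P_v(y)\le e^{1/q}P_w(y)$ for central $y$, and $P_v(y)\le e^{(i+1)/q}P_w(y)$ for $y$ of level $i$.
\item[(ii)] $P(H\ge h+i)\ge e^{-m(d_i+1/q)}$ and $P_v(\text{level}\ge i)\le e^{-m(d_i-1/q)}$ for all $i$.
\item[(iii)] $P_v(\text{not central})\le1/m$.
\end{enumerate}
Cut $[0,1]$ at all points $p_i$ and $1-p_i$ into finitely many intervals $C$, each closed on the left and of length $|C|>0$. The query depends only on the numbers $N_C$ of sample elements in these intervals. For $v\in C$ and $P(y)>0$, Bayes' rule, symmetry and \eqref{eq:mix} give
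\begin{equation}\label{eq:ratio}
 \frac{P_v(y)}{P(y)}=1-\frac mn+\frac mn\cdot\frac{\E[N_C/m\mid H=y]}{|C|}\ \le\ \frac1{|C|}.
\end{equation}
Answers with $P(y)=0$ cannot occur at all.

By the standard estimates for binomial tails, $\Pr(B_i^+)=e^{-md_i+o(m)}$. They also show that, given $B_i^+$, the fraction of elements in $[1-p_i,1]$ tends to $r_i$ in probability. Given which elements lie in this interval, the elements are independent and uniform on it or on its complement. Hence, given $B_i^+$,
\[
 N_C/m\ \to\ \int_Cf_i\qquad\text{in probability, for every }C .
\]
In particular $\Pr(B_0^+\mid B_i^+)\to1$, by the choice of $\omega$. For $i'>i$ we have $\Pr(B_{i'}^+)=o(\Pr(B_i^+))$. Thus $\{H=h+i\}$ is a subset of $B_i^+$ whose conditional probability tends to $1$. Now \eqref{eq:ratio} gives
\[
 P_v(h+i)/P(h+i)\ \to\ 1-\lambda+\lambda f_i(v).
\]
The convergence is uniform in $v$, since there are only finitely many intervals. For $i\ge1$, admissibility shows that these limits are positive and differ by a factor of at most $e^{i/q}$. For $i=0$ the factor is at most $b_0/a_0<e^{1/q}$. The answers $m-h-i$ are treated in the same way after reflecting $[0,1]$.

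For central $y$ we have $\{H=y\}=\{K=y\}$, and the ratio in \eqref{eq:ratio} equals $1\pm\frac mn(2y/m-1)\in[a_0,b_0]$. This proves (i). Each answer of level $i$ has probability $e^{-md_i+o(m)}$, and $P_v\le P/\min_C|C|$. This proves (ii) and, as $d_0>0$, also (iii).

\smallskip\noindent\emph{Choice of $q$.}
We may assume $m_1<m_2<\cdots$. For $m\ge m_1$ let $H_m$ be the query for the largest $q$ with $m_q\le m$. Then $q\to\infty$.

Fix $\ee>0$ and put $i=\lfloor q\ee\rfloor$. For large $m$ we have $1\le i\le q^2$, and $d_i=\kappa_\lambda(i/q)\to\kappa_\lambda(\ee)$. By (i), central answers and answers of level below $i$ satisfy $P_v(y)\le e^\ee P_w(y)$. By (ii),
\[
 \Phi_{H_m}(\ee)\ \le\ \sup_vP_v(\text{level}\ge i)\ \le\ e^{-m\kappa_\lambda(\ee)+o(m)}.
\]
Since $P$ is an average of the $P_v$, (ii) also gives $P(H_m\ge h+i)=e^{-m\kappa_\lambda(\ee)+o(m)}$. Here $\kappa_\lambda(\ee)$ ranges over all positive numbers. By (iii) the sequence is spread, hence it is fine. Finally, (iii) gives $\Phi_{H_m}\le\Phi_K+1/m$ on $[0,\infty)$. As $1/m=o(\beta)$, Theorem~\ref{thm:wor} yields the last claim. \qed
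\end{proof}

With probability at least $1-1/m$ the query $H_m$ returns the balanced count. The two differ only in how they report exceptional samples.

How much does this gain? Let $m=n$ and consider counting a property of fixed probability $p$. By passing to the complementary property we may assume $p\ge1/2$. The likelihood ratio of the answer $k$ is $\frac{k(1-p)}{(m-k)p}$. It exceeds $e^\ee$ exactly if $k/m>r:=pe^\ee/(1-p+pe^\ee)$. The exponent of $\delta$ is therefore at most
\[
 d\Big(\frac{1-r}{1-p},\frac rp\Big)=r\ee+\ln(1-r+re^{-\ee}),
\]
with equality for $p=1/2$. By Appendix~B this function of $r$ is strictly concave, and its maximum belongs to some $p<1/2$. So the balanced count is the best property query, and its exponent is strictly below $\kappa_1(\ee)$ for every $\ee>0$. It also stays below $\ln2$, whereas $\kappa_1(\ee)=\ee-\ln\ee-1+o(1)$ as $\ee\to\infty$. Table~\ref{tab} gives some values.

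\begin{table}[h]
\centering
\caption{Exponent of $\delta$ per entry without sampling.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|cccc}
 $\ee$ & $0.5$ & $1$ & $2$ & $4$\\\hline
 best property query & $0.030$ & $0.111$ & $0.328$ & $0.603$\\
 best fine monotone query & $0.031$ & $0.123$ & $0.474$ & $1.670$
\end{tabular}
\end{table}

The median has exponent $0$, since it may return the critical entry itself. For uniform entries and odd $m$, the choice $v=1/2$, $w=0$ and $S=\{1/2\}$ shows that its $\delta$ is at least $\frac mn\binom{m-1}{(m-1)/2}2^{1-m}$ for every $\ee$.

\section{Trade-off Functions for Monotone Queries}

\begin{definition}[Trade-off Function \cite{DRS22}]\rm
The trade-off function of $P_0$ and $P_1$ is
\[
 T(\alpha):=\inf\{1-P_1(S):P_0(S)\le\alpha\}.
\]
The Gaussian trade-off function with parameter $\gamma$ is $T_\gamma(\alpha):=1-R_\gamma(\alpha)$.
\end{definition}

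Larger trade-off functions mean more privacy. The guarantees in \cite{BR25b} bound them from below. Theorem~\ref{thm:gauss} gives a bound from above.

\begin{corollary}
Let a monotone query be evaluated on all of $n$ independent entries. Then $T(\alpha)\le T_{\gamma_n}(\alpha)$ for every $\alpha$ of the form $P_0((t,\infty))$. If $P_0$ has no atoms, this holds for all $\alpha\in(0,1)$.
\end{corollary}
\begin{proof}
The set $S=(t,\infty)$ gives $T(L)\le1-U\le1-R_{\gamma_n}(L)$. \qed
\end{proof}

In differential privacy, $T_{\gamma_n}$ is obtained by adding Gaussian noise of variance $(n+2+\ln n)/4$ to a count. In this sense the uncertainty about all other entries is never worth more than that noise, whatever their distributions are.

\section{Conclusion}

Monotonicity and symmetry alone limit the statistical privacy of a query with sufficient resolution. For small $\ee$ the balanced count reaches this limit under all three sampling techniques. For fixed $\ee$ and sampling without replacement the limit is given by the exponent $\kappa_\lambda(\ee)$, and a generalized $h$-index reaches it.

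We have not determined the exponent for the other two techniques, and sampling without replacement has been treated only for identically distributed entries. Theorem~\ref{thm:upper} gives no explicit bound on its $o(m)$ term, so the best query for a concrete sample size remains to be found. Poisson sampling with hidden sample size needs a condition that relates the members of a family to each other.

\appendix

\section{Mixtures of Normal Distributions}

We prove Lemma~\ref{lem:step}. Let $\sigma=\sqrt{1-c^2/4}$ and $\Gamma(y)=\E\,G(y+\xi)$. This is a distribution function with the smooth positive density
\[
 \Gamma'(y)=\varphi(y)\;\E\,e^{-y\xi-\xi^2/2}.
\]
The second derivative of the logarithm of the last factor is the variance of $\xi$ under a tilted distribution. It is at most $c^2/4$, so $(\ln\Gamma')''\le-\sigma^2$.

The function $Q=\Gamma'\circ\Gamma^{-1}$ on $(0,1)$ satisfies $QQ''=(\ln\Gamma')''\circ\Gamma^{-1}\le-\sigma^2$. Likewise $(\sigma J)(\sigma J)''=-\sigma^2$. Both $Q$ and $\sigma J$ tend to $0$ at the endpoints. If $\sigma J-Q$ were positive somewhere, it would have a positive interior maximum. At that point
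\[
 (\sigma J-Q)''\ \ge\ \sigma^2\Big(\frac1Q-\frac1{\sigma J}\Big)\ >\ 0,
\]
which is impossible. Thus $Q\ge\sigma J$, that is, $(G^{-1}\circ\Gamma)'\ge\sigma$. Integrating from $0$ to $c$ proves the lemma. \qed

\section{Properties of the Privacy Exponent}

We prove Lemma~\ref{lem:kappa}. The number $d(a,b)$ is the value at $1$ of the chord of the strictly convex function $y\ln y$ over $[a,b]$. This gives (a). It also shows that $d$ is continuous, is positive exactly if $a<1<b$, and increases strictly in $b$ if $a<1$.

For (b) put $b_{\lambda,\ee}(a)=\big(e^\ee(1-\lambda+\lambda a)-1+\lambda\big)/\lambda$. Since $d(a,1)=0$,
\[
 \kappa_\lambda(\ee)=\max_{0\le a\le1}\ d\big(a,\max\{1,b_{\lambda,\ee}(a)\}\big),
\]
which is continuous in $(\lambda,\ee)$. For $\ee=0$ only $(1,1)$ is admissible. For $\ee>0$ all pairs close to $(1,1)$ are admissible, so $\kappa_\lambda(\ee)>0$ and every maximizer has $a<1<b$. An admissible pair has $1-\lambda+\lambda a>0$. A larger $\ee$ therefore allows a larger $b$ for the same $a$, and $\kappa_\lambda$ increases strictly. It is unbounded because $d(1/2,b)\to\infty$ as $b\to\infty$.

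For (c) note that a maximizer has $b=e^\ee a$. These pairs are parametrized by $r=pb\in[0,1]$. From $r/b+(1-r)/a=1$ one gets $a=1-r+re^{-\ee}$ and
\[
 d(a,b)=r\ee+\ln(1-r+re^{-\ee}).
\]
This is strictly concave in $r$. Its derivative vanishes at $a=(1-e^{-\ee})/\ee$, that is, at $r=1/(1-e^{-\ee})-1/\ee$. Inserting these values gives the formula for $\kappa_1(\ee)$, and
\[
 p=\frac rb=\frac{\ee e^\ee-e^\ee+1}{(e^\ee-1)^2}.
\]
The inequality $p<1/2$ is equivalent to $\ee<\sinh\ee$. \qed

\end{document}
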